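# Square-root and cube-root laws for bounded orbits of a regularized algorithm for hierarchical variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the three-step algorithm of Ceng, Al-Homidan and Ansari with upper-level weight $n^{-t}$, viscosity weight $n^{-s}$, $0<t<s<1$, and slowly varying remaining parameters. A bounded orbit travels a distance $O(n^{(s-t)/2})$ in its first $n$ steps, and two affine isometries of an infinite-dimensional Hilbert space attain this order. When the algorithm reduces to a proximal-gradient scheme for convex minimization, the exact exponent is $\min\{(s-t)/2,(1-t)/3\}$; it is attained in the plane up to a logarithmic factor. For $2s\le 1+t$ and an upper level of gradient type, an energy condition characterizes the bounded sequences that an orbit can follow asymptotically, if one extra dimension is allowed. If also $s\ge 2t$, we obtain the corresponding characterization under a linear error bound.

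## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, let $S:C\to C$ be nonexpansive, and let $F\subseteq C$ be a closed convex set described through fixed points or minimizers. The hierarchical variational inequality problem is to find $\tilde x\in F$ with

$$\langle \tilde x-S\tilde x,\tilde x-x\rangle\le 0,\quad \forall x\in F. \tag{1.1}$$

Its solution set is denoted by $\Omega$. If $I-S$ is the gradient of a convex function, then (1.1) asks for a minimizer of that function over $F$.

Iterative methods usually give the upper level a vanishing weight $\theta_n$, and often add a contraction with a second weight $\beta_n$; see [2–4]. Ceng, Al-Homidan and Ansari [1] combined the scheme of Yao, Liou and Marino [4] with the regularized gradient-projection method of Xu [5]. Their model weights are $\theta_n=n^{-t}$ and $\beta_n=n^{-s}$ with $0<t<s<1-t$. For bounded orbits they proved that $\|x_{n+1}-x_n\|=o(\theta_n)$ and that all weak cluster points lie in $\Omega$. They obtained strong convergence under three more hypotheses: $s<2t$, a linear error bound, and a condition on the intermediate iterates.

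Later work gives rates under geometric assumptions. Shafiei, Kungurtsev and Marecek [6] prove the estimate $o(\theta_n)$ for a related three-level scheme, and rates of convergence under error bounds. Boţ and coauthors [7, 8] obtain last-iterate residual rates for other diagonal methods under conditions of Attouch–Czarnecki type [9].

These results do not determine how much an orbit can move when convergence is not guaranteed. A natural measure is its length

$$\Lambda_n=\sum_{k<n}\|x_{k+1}-x_k\|.$$

In finite dimension, bounded proximal sequences of one convex function have finite length [10], while a Tikhonov path can have infinite length [11]. For the algorithm of [1], the known estimate gives $\Lambda_n=o(n^{1-t})$, and its proof can be sharpened to give $O(n^{s-t})$. We know of no earlier sharp growth rate.

In this paper we determine the true orders. The results hold for $0<t<s<1$ under the assumptions listed at the start of Section 3.

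- Every bounded orbit has $\Lambda_n=O(n^{(s-t)/2})$ (Theorem 3.1). In infinite dimension this order is attained by affine isometries, for a problem with a unique solution (Theorem 3.2).
- In the proximal-gradient case the exact exponent is $\min\{(s-t)/2,(1-t)/3\}$ (Theorem 3.3). Thus this case and the general one have different exponents exactly when $3s-t>2$.
- If $2s\le1+t$ and $I-S$ is a gradient, then the bounded sequences that orbits can follow, in one extra dimension, are up to vanishing errors exactly those with $\sum n^{1+t-s}\|u_{n+1}-u_n\|^2<\infty$. This description fails for $2s>1+t$ (Theorem 3.4).
- If, in the setting of the previous item, $s\ge2t$ and the error bound of [1] holds, then the exact order of the length is $n^{s/2-t}$ for $s>2t$ and $\log n$ for $s=2t$ (Corollary 3.1).

## 2 Preliminaries and formulations

We write $P_C$ for the metric projection and $\rightharpoonup$ for weak convergence. For a proper lower semicontinuous convex function $g$, we put $\operatorname{prox}_g=(I+\partial g)^{-1}$.

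The letters $M$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and the orbit, but not on iteration indices. We write $a\asymp b$ if $cb\le a\le Mb$. Estimates in proofs are asserted for all sufficiently large indices.

Throughout, $B=I-S$. Nonexpansiveness of $S$ is equivalent to

$$2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2,\quad\forall x,y\in C. \tag{2.1}$$

**Definition 2.1** A function $h:C\to\mathbf R$ is a *potential* for $S$ if $h(y)\ge h(x)+\langle Bx,y-x\rangle$ for all $x,y\in C$.

This holds when $B=\nabla h$ with $h$ convex. A potential is Lipschitz on bounded sets.

Let $f$ be a differentiable convex function whose gradient is $\frac1L$-inverse strongly monotone on $C$. By [12], this is the case when $f$ is convex on $H$ with $L$-Lipschitz gradient. Let $\Xi$ be the set of minimizers of $f$ on $C$. Let $\Gamma:C\to C$ be $\zeta$-strictly pseudocontractive, that is, $0\le\zeta<1$ and

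$$\|\Gamma x-\Gamma y\|^2\le\|x-y\|^2+\zeta\|(I-\Gamma)x-(I-\Gamma)y\|^2,\quad\forall x,y\in C.$$

**Lemma 2.1** ([1, Lemmas 2.1, 2.4 and the proof of Theorem 3.1], [5])

(a) *If $\alpha\ge0$ and $0<\lambda<2/(L+\alpha)$, then $P_C(I-\lambda\nabla f-\lambda\alpha I)$ is nonexpansive. For $\alpha=0$ its fixed point set is $\Xi$.*

(b) *$\Gamma$ is Lipschitz and $\operatorname{Fix}(\Gamma)$ is closed and convex. If $\gamma,\delta\ge0$ and $(\gamma+\delta)\zeta\le\gamma$, then $\gamma I+\delta\Gamma$ is $(\gamma+\delta)$-Lipschitz.*

**Lemma 2.2** (Kirszbraun–Valentine [13]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3** *Let $\beta_n=n^{-s}$ with $0<s<1$. Suppose that $a_n,e_n\ge0$ and $a_{n+1}\le(1-c\beta_n)a_n+e_n$ for large $n$.*

(a) *If $\sum(e_n-\varepsilon\beta_n)_+<\infty$ for every $\varepsilon>0$, then $a_n\to0$.*

(b) *If $e_n=O(\beta_nn^q)$ for some $q\in\mathbf R$, then $a_n=O(n^q)$.*

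*Proof* In (a), the numbers $(a_n-\varepsilon/c)_+$ satisfy the same recursion with the summable error $(e_n-\varepsilon\beta_n)_+$. They tend to zero because $\sum\beta_n=\infty$; see [14]. In (b), since $1/n=o(\beta_n)$, the numbers $a_n'=n^{-q}a_n$ satisfy $a'_{n+1}\le(1-c\beta_n/2)a'_n+M\beta_n$. Hence they are bounded. □

Let $T:C\to C$ be nonexpansive and let $Q:C\to C$ be a $\rho$-contraction. As in [1], we consider (1.1) with

$$F=\operatorname{Fix}(T)\cap\operatorname{Fix}(\Gamma)\cap\Xi\ne\emptyset.$$

We call these data a *problem*. With $G_n=P_C(I-\lambda\nabla f-\lambda\alpha_nI)$, the algorithm of [1] is

$$\begin{cases}y_n=\theta_nSx_n+(1-\theta_n)x_n,\\ z_n=\beta_nQy_n+(1-\beta_n)TG_ny_n,\\ x_{n+1}=\sigma_nz_n+(\gamma_nI+\delta_n\Gamma)G_nz_n.\end{cases}\tag{2.2}$$

We start it at a fixed index $n_0\ge2$ and call $\{x_n\}$ an *orbit*. The error bound (H7) of [1] requires that, for some $k_0>0$,

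$$\|x-TP_C(I-\lambda\nabla f)x\|\ge k_0\operatorname{dist}(x,F),\quad\forall x\in C.\tag{2.3}$$

A problem is called *reduced* if $f=0$, $\Gamma=I$, $0\in C$ and $Q=0$. All our examples are reduced. For such a problem, and $0\le\lambda\alpha_n<1$, the algorithm becomes

$$x_{n+1}=\big(1-(1-\sigma_n)\lambda\alpha_n\big)(1-\beta_n)\,T\big((1-\lambda\alpha_n)y_n\big).\tag{2.4}$$

## 3 Main results

The following assumptions are in force throughout this section:

- $\theta_n=n^{-t}$ and $\beta_n=n^{-s}$, where $0<t<s<1$;
- $0<\lambda<2/L$, $0\le\lambda\alpha_n<1$ and $\sum\alpha_n<\infty$;
- $\sigma_n,\gamma_n,\delta_n\ge0$, $\sigma_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$;
- $\liminf\sigma_n>0$ and $\liminf\delta_n>0$;
- $|\alpha_n-\alpha_{n-1}|+|\sigma_n-\sigma_{n-1}|+|\delta_n-\delta_{n-1}|=O(\beta_n/n)$.

The last condition holds for the sequences in [1, Remark 3.2], and it implies $\alpha_n=O(\beta_n)$. If $s+t<1$, these assumptions imply hypotheses (H1)–(H5) of [1]. Each of our examples can be constructed for any parameter sequences satisfying the assumptions.

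Put $w_n=n\beta_n/\theta_n=n^{1+t-s}$. For a sequence $u=\{u_n\}$ in a Hilbert space, let

$$E_n(u)=\sum_{k\ge n}w_k\|u_{k+1}-u_k\|^2.$$

We say that $u$ has *finite energy* if this series converges.

**Theorem 3.1** *Every bounded orbit of (2.2) has the following properties:*

(i) $\|x_{n+1}-x_n\|=O\big(\min\{n^{s-t-1},\,n^{-(1+t)/2}\}\big)$;

(ii) $\Lambda_n=O\big(\sqrt{\theta_n/\beta_n}\big)=O(n^{(s-t)/2})$;

(iii) *if $S$ has a potential, then the orbit has finite energy.*

*Proof* Put

$$d_n=x_n-x_{n-1},\qquad b_n=Bx_n-Bx_{n-1},\qquad \eta_n=\theta_{n-1}-\theta_n,\qquad D_n=\|d_n\|^2/\eta_n.$$

Then $\eta_n\asymp\theta_n/n$ and $\beta_nD_{n+1}\asymp w_n\|d_{n+1}\|^2$.

STEP 1. *An energy inequality.*

Write $x_{n+1}=W_ny_n$, where $W_n$ is given by the last two lines of (2.2). By Lemma 2.1, $W_n$ is $(1-c_0\beta_n)$-Lipschitz with $c_0=1-\rho$. The assumptions give $\|W_ny-W_{n-1}y\|\le M\beta_n/n$ on bounded sets. Hence

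$$\|d_{n+1}\|\le(1-c_0\beta_n)\|y_n-y_{n-1}\|+M\beta_n/n.\tag{3.1}$$

Since $y_n=x_n-\theta_nBx_n$, we have, using (2.1),

$$y_n-y_{n-1}=d_n-\theta_nb_n+\eta_nBx_{n-1},\qquad \|d_n-\theta_nb_n\|^2\le\|d_n\|^2-\theta_n(1-\theta_n)\|b_n\|^2.\tag{3.2}$$

In particular, $\|d_{n+1}\|\le(1-c_0\beta_n)\|d_n\|+M\eta_n$. Lemma 2.3(b) gives the first bound in (i).

Next we expand the square in (3.2), using $M\eta_n\theta_n\|b_n\|\le\frac14\theta_n\|b_n\|^2+M^2\eta_n^2$ and $\theta_n\le\frac14$. This gives

$$\|y_n-y_{n-1}\|^2\le\|d_n\|^2-\tfrac12\theta_n\|b_n\|^2+2\eta_n\langle Bx_{n-1},d_n\rangle+M\eta_n^2.$$

By convexity of the square, (3.1) implies

$$(1+c_0\beta_n)\|d_{n+1}\|^2\le\|y_n-y_{n-1}\|^2+M\beta_n/n^2.$$

Combine these inequalities and divide by $\eta_n$. Since $\eta_{n+1}/\eta_n=1-O(1/n)$, we obtain, with $c_1=c_0/2$,

$$(1+c_1\beta_n)D_{n+1}+\frac{\theta_n}{2\eta_n}\|b_n\|^2\le D_n+2\langle Bx_{n-1},d_n\rangle+M\Big(\eta_n+\frac{\beta_n}{n\theta_n}\Big).\tag{3.3}$$

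STEP 2. *Proof of (i) and (ii).*

The numbers $\phi_n=\langle Bx_n,x_n\rangle$ are bounded, and

$$\langle Bx_{n-1},d_n\rangle=\phi_n-\phi_{n-1}-\langle b_n,x_n\rangle,\qquad 2|\langle b_n,x_n\rangle|\le\frac{\theta_n}{2\eta_n}\|b_n\|^2+\frac{2\eta_n}{\theta_n}\|x_n\|^2.$$

Thus $A_n=D_n-2\phi_{n-1}$ is bounded below and satisfies

$$A_{n+1}+c_1\beta_nD_{n+1}\le A_n+M/n.\tag{3.4}$$

As $D_{n+1}\ge A_{n+1}-M$, it follows that $(1+c_1\beta_n)A_{n+1}\le A_n+M\beta_n$. Therefore $A_{n+1}\le\max\{A_n,M/c_1\}$. So $\{A_n\}$ and $\{D_n\}$ are bounded, which gives the second bound in (i).

Summing (3.4) now yields $\sum_{n=N}^{2N}w_n\|d_{n+1}\|^2\le M$. By the Cauchy–Schwarz inequality,

$$\sum_{n=N}^{2N}\|d_{n+1}\|\le M\sqrt{N/w_N}=MN^{(s-t)/2}.$$

Summation over $N=2^j$ proves (ii).

STEP 3. *Proof of (iii).*

If $h$ is a potential, then $\langle Bx_{n-1},d_n\rangle\le h(x_n)-h(x_{n-1})$. Summing (3.3) over $n\ge k$ gives

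$$cE_k(x)\le D_k+2\Big(\limsup_{n\to\infty}h(x_n)-h(x_{k-1})\Big)+M\Big(\theta_k+\frac{\beta_k}{\theta_k}\Big)<\infty.\tag{3.5}$$

This completes the proof. □

The next example rests on a resonance. In each component, the step with $S$ rotates by an angle close to $r\theta_n$, and $T$ rotates back by a fixed angle $\varphi$. As $\theta_n$ decreases, the two rotations cancel in one group of components after another.

**Theorem 3.2** *There is a reduced problem on a separable Hilbert space $C=H$, with $T$ a linear isometry, $S$ an affine isometry and $F=\Omega=\{0\}$, whose orbit starting at $0$ has the following properties:*

(i) *it is bounded, and converges to $0$ weakly but not strongly;*

(ii) $\Lambda_n\asymp n^{(s-t)/2}$;

(iii) *no sequence $u$ with $\|u_n-x_n\|\to0$ has finite energy.*

*Proof* Put $\kappa_n=(1-\beta_n)(1-\lambda\alpha_n)(1-(1-\sigma_n)\lambda\alpha_n)$. For $r\in(0,1]$ and $\varphi\in[-\pi,\pi]$, define complex numbers $\xi_n=\xi_n(r,\varphi)$ by

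$$\xi_{n_0}=0,\qquad \xi_{n+1}=e^{-i\varphi}(\mu_n\xi_n+\kappa_n\theta_n),\qquad \mu_n=\kappa_n(1-\theta_n+\theta_ne^{ir}).$$

All constants below are independent of $r$ and $\varphi$.

For $0\le\theta\le1$, the number $v(\theta)=1-\theta+\theta e^{ir}$ satisfies

$$|v(\theta)|^2=1-2\theta(1-\theta)(1-\cos r),\qquad \frac{d}{d\theta}\arg v(\theta)=\frac{\sin r}{|v(\theta)|^2}\in[r/2,2r].$$

Writing $\psi_n=\arg\mu_n\in(0,1]$, we deduce that

$$\beta_n\le1-|\mu_n|\le M(\beta_n+r^2\theta_n),\qquad |\mu_{n+1}-\mu_n|\le M(\beta_n+r\theta_n)/n,\tag{3.6}$$

$$r\theta_n/2\le\psi_n\le2r\theta_n,\qquad \psi_k-\psi_n\asymp r(\theta_k-\theta_n)\quad(k<n).\tag{3.7}$$

STEP 1. *Two bounds for $\xi_n$.*

Let $\|\cdot\|_*$ be the norm of $L^2([-\pi,\pi],d\varphi/2\pi)$. The recursion gives

$$\xi_{n+1}=\sum_{l=0}^{n-n_0}a_{n,l}e^{-i(l+1)\varphi},\qquad a_{n,l}=\kappa_{n-l}\theta_{n-l}\prod_{k=n-l+1}^n\mu_k.\tag{3.8}$$

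In particular, $\xi_n$ is orthogonal to the constants, so $\|\xi_{n+1}\|_*^2\le(1-\beta_n)\|\xi_n\|_*^2+\theta_n^2$. By Lemma 2.3(b),

$$\|\xi_n\|_*^2\le M\theta_n^2/\beta_n.\tag{3.9}$$

Let $J_n(r)=[r\theta_n/8,\,8r\theta_n]$. We claim that

$$|\xi_n(r,\varphi)|\le\frac{M\theta_n}{|\varphi|+r\theta_n}\quad\text{if }\varphi\notin J_n(r).\tag{3.10}$$

Put $\Delta=\beta_n+|\varphi|+r\theta_n$, and let $n/2\le k\le n$. By (3.7), $\psi_k\in[r\theta_n/2,4r\theta_n]$. Hence

$$c(|\varphi|+r\theta_n)\le|\varphi-\psi_k|\le\pi+1.$$

The identity $|1-\varrho e^{i\psi}|^2=(1-\varrho)^2+4\varrho\sin^2(\psi/2)$ and (3.6) then give $|1-e^{-i\varphi}\mu_k|\ge c\Delta$.

The fixed point of the $k$th step is $\xi_k^\circ=e^{-i\varphi}\kappa_k\theta_k/(1-e^{-i\varphi}\mu_k)$. For indices in $[n/2,n]$, (3.6) shows that

$$|\xi^\circ_k|\le M\theta_n/\Delta,\qquad |\xi^\circ_{k+1}-\xi^\circ_k|\le M\theta_n/(n\Delta).$$

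Moreover,

$$|\xi_{k+1}-\xi^\circ_{k+1}|\le(1-\beta_k)|\xi_k-\xi^\circ_k|+|\xi^\circ_{k+1}-\xi^\circ_k|.$$

Iterate from $k=\lceil n/2\rceil$, where $|\xi_k|\le n$. We get $|\xi_n|\le M\theta_n/\Delta+ne^{-cn\beta_n}$. Since $\Delta\le\pi+2$ and $s<1$, this proves (3.10).

STEP 2. *The problem and its orbit.*

Let $N$ range over the large powers of $2$, and put

$$r_N=\sqrt{\beta_N/\theta_N},\qquad I_N=[r_N\theta_N/32,\,8r_N\theta_N]\subset(0,\pi),\qquad b_N=\sqrt{\beta_N}/\theta_N.$$

Let $H$ be the Hilbert sum of the complex spaces $L^2(I_N,d\varphi/2\pi)$, regarded as a real space. Define

$$(Tx)^{(N)}(\varphi)=e^{-i\varphi}x^{(N)}(\varphi),\qquad (Sx)^{(N)}(\varphi)=e^{ir_N}x^{(N)}(\varphi)+b_N.$$

The mapping $S$ is well defined because $b_N^2|I_N|\le8r_N^3$ and $\sum_Nr_N<\infty$. Clearly $\operatorname{Fix}(T)=\{0\}$. By (2.4), the orbit starting at $0$ is $x_n^{(N)}=b_N\xi_n(r_N,\cdot)$.

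Fix a large $n$. If $I_N$ meets $J_n(r_N)$, then $N\asymp n$. There are boundedly many such $N$, and by (3.9) each contributes at most $M$ to $\|x_n\|^2$. For every other $N$, (3.10) gives $|\xi_n|\le M/r_N$ on $I_N$, so the contribution is at most $Mr_N$. Thus the orbit is bounded. By (3.10), each fixed component tends to zero, so $x_n\rightharpoonup0$.

STEP 3. *For large $N$, $m=\lceil Nr_N\rceil$ and $N\le n\le2N$,*

$$\|x_{n+m+1}-x_{n+1}\|\ge c.\tag{3.11}$$

Take $r=r_N$. Note that $m\asymp Nr_N=o(N)$ and $1/\beta_N=o(N)$. Let $1\le l\le1/\beta_N$. Since $r_N^2\theta_N=\beta_N$, (3.6) and (3.8) give $|a_{n,l}|\ge c\theta_N$. By (3.7), the arguments of $a_{n,l}$ and $a_{n+m,l}$ differ by

$$\Theta_l=\sum_{k=n-l+1}^n(\psi_k-\psi_{k+m})\asymp l\,r_N\frac{m\theta_N}{N}\asymp l\beta_N.$$

Choose a small fixed $\varepsilon>0$ such that $c\le\Theta_l\le1$ whenever $\varepsilon\le l\beta_N\le2\varepsilon$. There are at least $c/\beta_N$ such $l$, and for each of them

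$$|a_{n,l}-a_{n+m,l}|\ge|a_{n,l}|\sin\Theta_l\ge c\theta_N.$$

Parseval's identity gives

$$b_N^2\|\xi_{n+m+1}-\xi_{n+1}\|_*^2\ge c.$$

For $N\le k\le4N$ we have $J_k(r_N)\subseteq I_N$. So (3.10) implies

$$b_N^2\int_{[-\pi,\pi]\setminus I_N}|\xi_k|^2\,d\varphi\le Mb_N^2\theta_N/r_N=Mr_N.$$

This tends to zero, so the part of the integral over $I_N$ is bounded below. That proves (3.11), which also excludes strong convergence.

STEP 4. *Proof of (ii) and (iii).*

Apply (3.11) with $n=N,N+m,N+2m,\dots$. The length of the orbit between the indices $N$ and $4N$ is then at least $c/r_N=cN^{(s-t)/2}$. Together with Theorem 3.1, this gives (ii).

If $\|u_n-x_n\|\to0$, then $u$ also satisfies (3.11), with a smaller constant. By the Cauchy–Schwarz inequality, its energy between $N$ and $4N$ is at least $cw_N/(Nr_N^2)=c$. This proves (iii). □

We now turn to the minimization of a convex function $h$ over the minimizers of another convex function $g$. Here a second bound appears, which does not involve $\beta_n$.

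**Theorem 3.3** *Let $\nu=\min\{(s-t)/2,\,(1-t)/3\}$.*

(i) *Suppose that $f=0$, $\Gamma=I$, $S$ has a potential $h$, and $T$ is the restriction to $C$ of $\operatorname{prox}_g$ for a proper lower semicontinuous convex function $g$. Then every bounded orbit has $\Lambda_n=O(n^\nu)$.*

(ii) *There is a reduced problem of this kind on $C=\mathbf R^2$, with $h$ linear and $g$ Lipschitz, for which every orbit satisfies*

$$x_n-\big(0,\sin(n^\nu/\log n)\big)\to0.$$

*In particular, $\Lambda_n\ge cn^\nu/\log n$ for large $n$.*

*Proof* STEP 1. *Proof of (i).*

If $3s-t\le2$, then $\nu=(s-t)/2$ and Theorem 3.1 applies. Assume that $3s-t>2$. Then $\nu=(1-t)/3$ and $n\beta_n\le n^\nu$.

Put $p_n=TG_ny_n$, $\ell_n=\|p_n-p_{n-1}\|$ and $\Phi_n=g+\theta_nh$. From (2.2),

$$x_{n+1}=p_n+O(\beta_n),\qquad G_ny_n=p_{n-1}-\theta_nBp_{n-1}+O(\beta_n).\tag{3.12}$$

Since $G_ny_n-p_n\in\partial g(p_n)$, the vector $v_n=G_ny_n-p_n+\theta_nBp_n$ satisfies

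$$\Phi_n(p)\ge\Phi_n(p_n)+\langle v_n,p-p_n\rangle,\quad\forall p\in C.$$

By (3.12), $\|v_n-(p_{n-1}-p_n)\|\le2\theta_n\ell_n+M\beta_n$. Taking $p=p_{n-1}$, and then $p=p_{n+m}$ for any $m\ge1$, we obtain

$$\tfrac12\ell_n^2\le\Phi_n(p_{n-1})-\Phi_n(p_n)+M\beta_n^2,\qquad \Phi_n(p_n)-\Phi_n(p_{n+m})\le M(\ell_n+\beta_n).$$

Sum the first inequality over the indices $n+1,\dots,n+m$, substitute $\Phi_{n+j}=\Phi_n-(\theta_n-\theta_{n+j})h$, and apply the second inequality. With $h_k=h(p_k)$, the result is

$$\frac12\sum_{j=1}^m\ell_{n+j}^2\le M(\ell_n+\beta_n+m\beta_n^2)+\sum_{j=1}^m(\theta_n-\theta_{n+j})(h_{n+j}-h_{n+j-1}).\tag{3.13}$$

Let $N$ be large, $Y=N^\nu=(N\theta_N)^{1/3}$ and $m=\lceil N/Y\rceil\le N$. We sum (3.13) over $N\le n\le4N$, and put $Z=\sum_{k=N+m}^{4N}\ell_k$.

On the left, each $\ell_k^2$ with $N+m\le k\le4N$ occurs $m$ times. Hence the left side is at least $cmZ^2/N\ge cZ^2/Y$.

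On the right, for fixed $j$ the numbers $\theta_n-\theta_{n+j}$ are positive and decrease in $n$. As $\{h_k\}$ is bounded, Abel summation gives

$$\Big|\sum_{n=N}^{4N}(\theta_n-\theta_{n+j})(h_{n+j}-h_{n+j-1})\Big|\le M(\theta_N-\theta_{N+j})\le Mj\theta_N/N.$$

These terms therefore contribute at most $Mm^2\theta_N/N\le MY$. Also $N\beta_N+mN\beta_N^2\le MY$. Finally, Theorem 3.1(i) and (3.12) give

$$\sum_{n=N}^{N+m-1}\ell_n\le Mm\big(\sqrt{\theta_N/N}+\beta_N\big)\le MY.$$

Thus $Z^2/Y\le M(Z+Y)$, and so $Z\le MY$. By (3.12), the length of the orbit between $2N$ and $4N$ is $O(N^\nu)$. Summation over the powers of $2$ proves (i).

STEP 2. *The data for (ii).*

For large $n$, put

$$u_n=\sin(n^\nu/\log n),\qquad \mu_n=(1-\beta_{n-1})u_{n-1}-u_n,\qquad \omega_n=\frac{n^{\nu-1}}{\log n},\qquad \chi_n=\beta_n+\omega_n.$$

We have $n\omega_n\to\infty$. The first and second differences of $u_n$ are therefore $O(\omega_n)$ and $O(\omega_n^2)$, so

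$$|u_{n+1}-u_n|\le M\omega_n,\qquad|\mu_n|\le M\chi_n,\qquad|\mu_{n+1}-\mu_n|\le M\chi_n\omega_n.\tag{3.14}$$

The inequalities $2\nu\le s-t$ and $3\nu\le1-t$ give

$$\frac{n\chi_n\omega_n^2}{\theta_n}\le\frac{2}{n\log^2n},\qquad \chi_n=o\Big(\frac{\theta_n}{\log^2n}\Big).\tag{3.15}$$

Let $a_n=A/\log n$, where $A$ is a large constant. For $n\ge n_1$, with $n_1$ chosen large after $A$, set

$$p_n=(a_n,u_n),\qquad q_n=(\theta_n,\mu_n).$$

Define numbers $g_n$ by $g_{n_1}=0$ and $g_k-g_{k+1}=\langle q_k,p_k-p_{k+1}\rangle$.

STEP 3. *For all $m,n\ge n_1$,*

$$g_m\ge g_n+\langle q_n,p_m-p_n\rangle.\tag{3.16}$$

Put

$$R_k=\langle q_n-q_k,p_k-p_{k+1}\rangle=(\theta_n-\theta_k)(a_k-a_{k+1})+(\mu_n-\mu_k)(u_k-u_{k+1}).$$

The left side of (3.16) minus the right side equals $\sum_{k=n}^{m-1}R_k$ if $m>n$, and $-\sum_{k=m}^{n-1}R_k$ if $m<n$.

For $n_1\le k\le2n$ we have

$$|\mu_n-\mu_k|\le M\frac{k\chi_k\omega_k}{\theta_k}|\theta_n-\theta_k|.$$

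For $k\ge n/2$ this follows by summing the last estimate in (3.14). For $k<n/2$ it follows from $|\mu_n-\mu_k|\le M\chi_k$, $\theta_k-\theta_n\ge c\theta_k$ and $k\omega_k\ge1$.

Now $a_k-a_{k+1}\ge A/(2k\log^2k)$. By (3.14) and (3.15), we can fix $A$ so that, for $k\le2n$, the second summand of $R_k$ is at most half of the first in absolute value. Then $R_k$ has the sign of $k-n$. This proves (3.16) for $m\le2n+1$, and also gives

$$\sum_{k=n}^{2n}R_k\ge c\theta_n/\log^2n.$$

For $k>2n$, (3.14), (3.15) and $k\omega_k\to\infty$ yield

$$(\theta_n-\theta_k)(a_k-a_{k+1})\ge ck\chi_k\omega_k^2\ge|\mu_k|\,|u_k-u_{k+1}|.$$

Hence $R_k\ge\mu_n(u_k-u_{k+1})$ for these $k$. For $m>2n+1$ the lower bounds telescope, and

$$\sum_{k=n}^{m-1}R_k\ge c\theta_n/\log^2n-2|\mu_n|\ge0$$

by (3.15). This proves (3.16).

STEP 4. *Proof of (ii).*

Following Rockafellar's construction for cyclically monotone sets [15], define

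$$g(p)=\sup_{n\ge n_1}\{g_n+\langle q_n,p-p_n\rangle\}.$$

By (3.16) and the boundedness of $\{q_n\}$, this function is finite, convex and Lipschitz, and $q_n\in\partial g(p_n)$. As $q_n\to0$, every cluster point of $\{p_n\}$ minimizes $g$. So $F\neq\emptyset$ for $T=\operatorname{prox}_g$. Let $S(a,u)=(a+1,u)$, which has the potential $h(a,u)=-a$.

We record a comparison principle, valid for every reduced problem. For a bounded sequence $\{\bar x_n\}$ in $C$, put

$$e_n=\big\|(1-\beta_n)T\big(\theta_nS\bar x_n+(1-\theta_n)\bar x_n\big)-\bar x_{n+1}\big\|.$$

The step (2.4) is $(1-\beta_n)$-Lipschitz in $x_n$. Hence every orbit satisfies

$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\beta_n)\|x_n-\bar x_n\|+e_n+M\alpha_n.\tag{3.17}$$

Take $\bar x_n=(a_n,(1-\beta_{n-1})u_{n-1})$. Then $\theta_nS\bar x_n+(1-\theta_n)\bar x_n=p_n+q_n$, and $T(p_n+q_n)=p_n$. Thus

$$e_n=|(1-\beta_n)a_n-a_{n+1}|=o(\beta_n).$$

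Lemma 2.3(a) gives $x_n-\bar x_n\to0$, that is, $x_n-(0,u_n)\to0$. The second coordinate of the orbit therefore crosses $[-\frac12,\frac12]$ at least $cn^\nu/\log n$ times before the index $n$. □

**Remark 3.1** The two laws differ inside the parameter range of [1]. For $t=0.1$ and $s=0.8$, the exact exponent is $0.35$ in general and $0.3$ in the proximal-gradient case.

We next describe the possible shapes of orbits. A bounded sequence $u$ in a real Hilbert space $X$ is *traced* by a problem if the problem is posed in a Hilbert space containing $X$ as a closed subspace, and some orbit satisfies $\|x_n-u_n\|\to0$.

**Theorem 3.4** *Let $u$ be a bounded sequence in a real Hilbert space $X$.*

(i) *Suppose that $2s\le1+t$. Then $u$ is traced by a problem in which $S$ has a potential if and only if $\|u_n-v_n\|\to0$ for some sequence $v$ in $X$ of finite energy.*

(ii) *Suppose that $2t\le s\le(1+t)/2$. Then $u$ is traced by a problem in which $S$ has a potential and (2.3) holds if and only if such a $v$ exists with $E_n(v)=O(\theta_n)$.*

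*In both cases a reduced problem in $\mathbf R\times X$ suffices. If $2s>1+t$, then some bounded real sequence of finite energy is not traced by any problem.*

*Proof* STEP 1. *Necessity.*

Let $\{x_n\}$ trace $u$, and take $v_n=P_Xx_n$. Then $\|u_n-v_n\|\to0$ and $E_n(v)\le E_n(x)$. So necessity in (i) follows from Theorem 3.1(iii). For (ii), we prove that every bounded orbit of such a problem satisfies

$$E_n(x)=O(\theta_n).\tag{3.18}$$

We use the notation of Theorem 3.1. By part (i) of that theorem, $\|d_{n+1}\|=o(\theta_n)$.

First fix $p\in F$. Since $W_np=p+O(\beta_n)$, we have $\|x_{n+1}-p\|\le\|x_n-\theta_nBx_n-p\|+M\beta_n$. Squaring gives

$$2\theta_n\big(h(x_n)-h(p)\big)\le2\theta_n\langle Bx_n,x_n-p\rangle\le M(\|d_{n+1}\|+\beta_n+\theta_n^2)=o(\theta_n).$$

Consequently,

$$\limsup_{n\to\infty} h(x_n)\le h(p),\quad\forall p\in F.\tag{3.19}$$

Next let $p=P_Fx_n$ and $\Delta_n=\|x_n-p\|$; these points $p$ form a bounded set. By (2.2),

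$$z_n=TP_C(I-\lambda\nabla f)x_n+O(\theta_n).$$

Write $x_{n+1}=\sigma_nz_n+(1-\sigma_n)z_n'$. By Lemma 2.1, both $z_n$ and $z'_n$ lie within $\Delta_n+M\theta_n$ of $p$. Hence

$$\Delta_n^2-2\Delta_n\|d_{n+1}\|\le\|x_{n+1}-p\|^2\le(\Delta_n+M\theta_n)^2-\sigma_n(1-\sigma_n)\|z_n-z'_n\|^2.$$

It follows that $\|z_n-x_{n+1}\|^2\le M\theta_n(\Delta_n+\theta_n)$. The error bound (2.3) now gives

$$k_0\Delta_n\le M\theta_n+M\sqrt{\theta_n(\Delta_n+\theta_n)},$$

and therefore $\Delta_n=O(\theta_n)$.

Apply (3.19) with $p=P_Fx_{k-1}$, for which $h(p)-h(x_{k-1})\le M\theta_k$. Since $\beta_k/\theta_k\le\theta_k$, (3.5) gives

$$E_k(x)\le M(D_k+\theta_k).$$

The conditions in (ii) imply $s+t\le1$. Since $\sum\beta_kD_{k+1}<\infty$, there is $k\in[n/2,n]$ with $D_k\le M/(n\beta_n)\le M\theta_n$. As $E_n(x)\le E_k(x)$, this proves (3.18).

STEP 2. *Two interpolation inequalities.*

For sufficiency we may replace $u$ by $v$. Choose $R>0$ with $\|u_n\|\le R$ for all $n$, and let $K$ be the closed ball of radius $2R$ about the origin of $X$. Put

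$$\hat u_n=\frac{u_n}{1-\beta_n},\qquad \varepsilon_n=E_n(u)+\frac{\beta_n}{\theta_n}.$$

Then $\hat u_n\in K$ for large $n$, and $\varepsilon_n$ decreases to zero. We claim that there is $A>0$ such that, for all large $m<n$ and all $v\in K$,

$$\|\hat u_n-v\|^2-\|u_n-v\|^2\le A\theta_n\varepsilon_n,\tag{3.20}$$

$$\|\hat u_m-\hat u_n\|^2-\|u_m-u_n\|^2\le A(\theta_m-\theta_n)(\varepsilon_m-\varepsilon_n).\tag{3.21}$$

The left side of (3.20) is at most $M\beta_n$, and $\theta_n\varepsilon_n\ge\beta_n$. If $n>2m$, the left side of (3.21) is at most $M\beta_m$, and $(\theta_m-\theta_n)(\varepsilon_m-\varepsilon_n)\ge c\beta_m$.

If $n\le2m$, put $\tau=(n-m)/m$. Then

$$\|\hat u_m-\hat u_n\|\le(1+M\beta_m)\|u_m-u_n\|+M\beta_m\tau.$$

So the left side of (3.21) is at most $M\beta_m(\|u_m-u_n\|^2+\tau^2)$. Since $w_k$ increases, the Cauchy–Schwarz inequality gives

$$\beta_m\|u_m-u_n\|^2\le\tau\theta_m\big(E_m(u)-E_n(u)\big).$$

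Together with $\theta_m-\theta_n\ge c\tau\theta_m$ and $\beta_m/\theta_m-\beta_n/\theta_n\ge c\tau\beta_m/\theta_m$, this proves (3.21).

STEP 3. *Sufficiency.*

Identify $X$ with $\{0\}\times X$, and put

$$C=[0,2]\times K,\qquad F_0=\{0\}\times K,\qquad S(a,v)=(\min\{a+1,2\},v).$$

The mapping $S$ is nonexpansive. It has a potential because $B(a,v)=(\max\{-1,a-2\},0)$, and the first coordinate is a nondecreasing function of $a$.

Let $a_n=A\varepsilon_n$. Take $n_1$ so large that Step 2 applies and $a_n+\theta_n\le1$ for $n\ge n_1$. Define $T_0$ to be the identity on $F_0$, and set

$$T_0(a_n+\theta_n/2,u_n)=(a_n,\hat u_n),\quad n\ge n_1.$$

By (3.20), (3.21) and the inequality $(a+\theta/2)^2\ge a^2+a\theta$, this mapping is nonexpansive on its domain. Extend it by Lemma 2.2 and compose with $P_C$. We obtain a nonexpansive mapping $T_0:C\to C$ with the same prescribed values.

Define $\psi$ on $[0,2]$ by $\psi(0)=0$ and $\psi(a_n+\theta_n)=\theta_n/2$ for $n\ge n_1$. Let it be affine between consecutive nodes and constant after the largest node. It is continuous, its slopes lie in $[0,\frac12]$, and $0<\psi(a)\le a/2$ for $a>0$. Hence

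$$T(a,v)=T_0(a-\psi(a),v)$$

is a nonexpansive self-mapping of $C$ that fixes $F_0$. For $x=(a,v)$ we have $\operatorname{dist}(x,F_0)=a$ and $\operatorname{dist}(Tx,F_0)\le a-\psi(a)$. Therefore

$$\|x-Tx\|\ge\psi(a).\tag{3.22}$$

In particular, the reduced problem with these mappings has $F=F_0$.

Apply (3.17) with $\bar x_n=(a_n,u_n)$. Since $T(a_n+\theta_n,u_n)=(a_n,\hat u_n)$, we have

$$e_n\le\beta_na_n+(a_n-a_{n+1})+\|u_{n+1}-u_n\|.$$

The condition $2s\le1+t$ means that $1/w_n\le\beta_n$. Thus, for every $\varepsilon>0$,

$$\|u_{n+1}-u_n\|\le\varepsilon\beta_n+\frac{w_n}{4\varepsilon}\|u_{n+1}-u_n\|^2.$$

The last term is summable, so Lemma 2.3(a) gives $x_n-(0,u_n)\to0$. This proves sufficiency in (i).

In case (ii) we have $a_n=O(\theta_n)$. Then $\psi(a)\ge ca$ at all nodes, and hence, with a smaller $c$, on $[0,2]$. So (3.22) gives (2.3).

STEP 4. *The case $2s>1+t$.*

Choose $q$ with $1+t-s<q<(1+t)/2$. For each $N=2^j$, let $u_n$ move linearly between $0$ and $1$ during $N\le n\le N+\lceil N^q\rceil$, alternately upwards and downwards. Keep it constant elsewhere. Its energy is at most $M\sum_NN^{1+t-s-q}<\infty$.

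By Theorem 3.1(i), a bounded orbit moves a distance $O(N^{q-(1+t)/2})=o(1)$ during such an interval. Hence no orbit traces $u$. □

**Corollary 3.1** *Let $2t\le s\le(1+t)/2$. Suppose that $S$ has a potential and (2.3) holds. Then every bounded orbit has $\Lambda_n=O(n^{s/2-t})$ if $s>2t$, and $\Lambda_n=O(\log n)$ if $s=2t$. Both orders are attained by nonconvergent bounded orbits of such problems in $\mathbf R^2$.*

*Proof* By (3.18) and the Cauchy–Schwarz inequality, the length between $N$ and $2N$ is at most $M\sqrt{N\theta_N/w_N}=MN^{s/2-t}$. This gives the upper bounds.

Take $u_n=\sin(n^{s/2-t})$ if $s>2t$, and $u_n=\sin(\log n)$ if $s=2t$. In both cases $w_n|u_{n+1}-u_n|^2=O(n^{-1-t})$, so $E_n(u)=O(\theta_n)$. By Theorem 3.4(ii), $u$ is traced in $\mathbf R^2$. Counting crossings of $[-\frac12,\frac12]$ gives the lower bounds. □

**Remark 3.2** The results relate to earlier work as follows.

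(a) The estimate (3.1) is essentially Step 1 of the proof of [1, Theorem 3.1]. The square root comes from keeping the negative term in (3.2), which lets $\langle Bx_n,x_n\rangle$ take the place of a potential. Correcting an energy by values of the upper-level objective, as in (3.5), has been used for other diagonal methods; see the discussion in [8, Section 1].

(b) For a bounded orbit of a reduced problem, $z_n=x_{n+1}+O(\alpha_n)$. So all our examples satisfy the hypothesis $\|x_n-z_n\|=o(\theta_n)$ of [1, Theorem 3.2]. For $t<s<\min\{2t,1-t\}$, our Theorem 3.2 shows that the error bound cannot be dropped from that result, even for affine isometries and a unique solution. For $s=2t$ and $t<1/3$, Corollary 3.1 shows that its hypothesis $\theta_n^2/\beta_n\to0$ cannot be weakened to boundedness.

(c) Building worst-case operators by nonexpansive extension is a known technique; see, for example, [16]. Convex counterexamples obtained by interpolation appear in [11].

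(d) We have treated only power weights. Theorem 3.3(i) is proved only for $f=0$ and $\Gamma=I$; we do not know whether it holds when the two gradient-projection steps of (2.2) are active. The bounds in Theorem 3.3 determine the exponent but differ by a factor $\log n$.
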